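# Weight Decay and Softplus Together Limit the Width of a Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay and Softplus activations are often combined to make gradient explanations robust. We show that the combination also puts an exact limit on the number of neurons a network uses. At every stationary point of training, at any depth, each neuron is zero, linear, or has weights above a positive threshold. Beyond a certain width, additional neurons therefore cannot lower the regularized loss at all. This width does not depend on the sample size, the input dimension or the data distribution, and it stays finite under a Hessian penalty. For one hidden layer, weight decay $\lambda$ and large Softplus parameter $\beta$, we determine it up to absolute constants: it is of order $\beta^2/(\lambda\ln^2\beta)$. No such limit exists for ReLU, tanh, GELU or SiLU.

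## 1 Introduction

The gradient of a classifier with respect to its input is a common explanation of its decisions. Small input perturbations can change this explanation drastically [1, 2]. Dombrowski, Anders, Müller and Kessel [3] proposed three remedies: weight decay of strength $\lambda$, the Softplus activation
$$\sigma(s)=\beta^{-1}\ln(1+e^{\beta s}),$$
and a penalty of strength $\zeta$ on the input Hessian. In their bound on the Hessian, the weight norms and $\beta$ enter as separate factors.

Appendix C of [3] suggests that the two are more closely linked. A change of $\beta$ can be undone by rescaling weights and biases, so $\beta$ has no influence on which functions can be represented. Yet networks trained with different $\beta$ are found not to be rescalings of each other. Weight decay is the only term of the objective that breaks this symmetry. We therefore ask: *which property of the trained network does $\beta$ control once the weights are decayed?*

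Our answer is that it controls the number of neurons. With the common convention that biases are not decayed, we prove the following.

- **A gap.** At a stationary point, no nonlinear neuron has small nonzero weights. The number of such neurons is bounded independently of width, sample size and input dimension. This also holds with the Hessian penalty.
- **Exact saturation.** The optimal value of the objective is constant beyond a width that depends only on the depth and on $\beta,\lambda,\zeta$.
- **The sharp width.** For one hidden layer, $\zeta=0$ and large $\beta$, saturation occurs at width $\Theta(\beta^2/(\lambda\ln^2\beta))$ in the worst case. The largest possible number of nonlinear neurons at a stationary point is $\Theta(\beta^2/\lambda^3)$.

It follows that the gradient explanations of such a trained network lie in one subspace of bounded dimension, whatever is done to the input.

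### 1.1 Related Work

Bounds on the input Hessian in terms of the weights are developed in [3–6]. They hold for arbitrary weights and do not describe the stationary points of training. The centered Softplus of [5] is the member $p=1/2$ of the family used below.

Exact width bounds for weight decay mostly concern homogeneous activations such as ReLU, for which weight decay acts as an $\ell^1$ penalty [7]. The resulting representer theorems give a sufficient width that is linear in the sample size for shallow scalar networks [8], and quadratic for deep or vector-valued ones [9, 10]. Reference [11] proves a representer theorem for a variation norm with non-homogeneous activations and, as we do, adjoins limiting activations. Maurey's sampling argument [12] gives widths that do not depend on the sample size, but only up to an approximation error.

The closest result is due to Pieper and Petrosyan [13]. They replace the $\ell^1$ penalty of a shallow network by a concave one and show that local minimizers have finitely many neurons, even for infinite data. We keep the ordinary quadratic penalty, allow any depth, treat all stationary points, and obtain a sharp count that is uniform over the data. Other known effects of weight decay include a preference for symmetric configurations of neurons [14], the confinement of neurons to a null set [15], and jumps of the weights at the onset of learning [16]. To our knowledge, no earlier work gives an exact width bound for weight decay that is free of both sample size and dimension.

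The proof of Theorem 3 borrows three ideas: random sampling of neurons [12], the self-decomposability of the logistic law [17], and dual certificates [18].

## 2 Theoretical considerations

Let $g:\mathbb R^N\to\mathbb R$ be a fully-connected Softplus network with biases, weight matrices $W^{(1)},\dots,W^{(L)}$ and a linear last layer. Its explanation is $h=\nabla g$ and its Hessian is $H=\nabla^2 g$. We write $|\cdot|$ for the Euclidean norm and $\psi(t)=1/(1+e^{-t})$.

The pair $(x,y)$ may have any distribution with $|x|\le1$ and $y\in\{0,1\}$, for example the empirical distribution of a training set. We assume that both labels have positive probability. With the cross-entropy $\ell(g,y)=\ln(1+e^g)-yg$, the objective is
$$\mathcal L=\mathbb E\,\ell(g(x),y)+\zeta\,\mathbb E\|H(x)\|_F^2+\frac\lambda2\sum_{l=1}^L\|W^{(l)}\|_F^2,\qquad\lambda>0,\ \zeta\ge0. \tag{1}$$
We use that $|\ell'|\le1$ and $0\le\ell''\le1/4$. Let $V(n)$ be the infimum of $\mathcal L$ over networks with $n$ neurons in each hidden layer. It is non-increasing in $n$.

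The infimum need not be attained, because a bias can tend to $+\infty$ and make its neuron linear. We therefore change coordinates. If a neuron has pre-activation $\tau$ at $x=0$, put $p=\sigma'(\tau)=\psi(\beta\tau)$. Then
$$\sigma(\tau+s)-\sigma(\tau)=\sigma_p(s):=\beta^{-1}\ln\big(1-p+pe^{\beta s}\big).$$
With one parameter $p$ per neuron and $c=g(0)$, the network reads
$$z^{(0)}=x,\qquad z^{(l)}=\sigma_{p^{(l)}}\big(W^{(l)}z^{(l-1)}\big),\qquad g=c+W^{(L)}z^{(L-1)}.$$

For fixed weights, the biases correspond bijectively to $c\in\mathbb R$ and the parameters $p\in(0,1)$. From now on we allow $p\in[0,1]$, where $\sigma_0=0$ and $\sigma_1$ is the identity. Throughout this range,
$$\sigma_p(0)=0,\qquad 0\le\sigma_p'\le1,\qquad 0\le\sigma_p''\le\beta/4.$$
The objective remains smooth, has the same infimum $V(n)$, and now has compact sublevel sets.

We call a point *stationary* if the derivatives of $\mathcal L$ vanish with respect to the weights, to $c$, and to each $p$ that lies in $(0,1)$. This includes all critical points in the original coordinates and all minimizers in the new ones.

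A neuron of layer $l$ has incoming weights $w$, a row of $W^{(l)}$, and outgoing weights $a$, a column of $W^{(l+1)}$. It is *dead* if $a=0$ and $w=0$, and *live* otherwise. A live neuron is *linear* if $p=1$ and *curved* if $0<p<1$.

These coordinates show why a gap should exist. A neuron with small $w$ contributes approximately $p\,a\,(w\cdot z)$ to the next layer. The factor $p$ is free of charge, while $a$ is penalized. It pays to increase $p$ and shrink $a$, so a small neuron cannot come to rest unless it is linear.

## 3 Limits on the number of neurons

### 3.1 Weight decay

Put
$$Z_l=\prod_{j<l}\|W^{(j)}\|_F,\qquad G_l=\prod_{j>l+1}\|W^{(j)}\|_F,$$
with empty products equal to one. Appendix A proves the following.

**Theorem 1.** *Let $\zeta=0$. At a stationary point, every neuron is dead, linear or curved. Every curved neuron of layer $l$ satisfies*
$$\min(|a|,|w|)\ \ge\ \frac{\lambda}{\beta\,G_lZ_l^2}. \tag{2}$$
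*Hence layer $l$ has at most $\beta^2\lambda^{-2}G_l^2Z_l^4\|W^{(l+1)}\|_F^2$ curved neurons. After an orthogonal change of basis among its linear neurons, which preserves $g$ and $\mathcal L$, at most $G_lZ_l/\lambda$ of them are live.*

*For $L=2$, this leaves at most $\beta^2/\lambda^3$ curved neurons and one linear neuron.*

The theorem uses no second-order condition, so it covers saddle points, and it counts identical neurons separately. For $L=2$ it is sharp up to constants in both hyperparameters. For $\lambda\le1/64$ and every even $n\le2^{-15}\beta^2/\lambda^3$, Appendix A.3 gives a stationary point with $n$ curved neurons, each with $|w|=64\lambda/\beta$.

### 3.2 Curvature minimization

The Hessian penalty might be expected to favor many small neurons, since these spread curvature evenly. Appendix B shows that a gap remains.

**Theorem 2.** *For all $L,\beta,\lambda,\zeta$ and $E>0$ there are $\Delta>0$ and $n_0<\infty$, depending on nothing else, with the following property. At every stationary point with $\mathcal L\le E$, each live neuron is linear or has $|w|\ge\Delta$. After a change of basis as in Theorem 1, each hidden layer has at most $n_0$ live neurons.*

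A minimizer at any width is stationary and has $\mathcal L\le\ln2$, the value of the zero network. Deleting its dead neurons gives a representer theorem in which the data do not appear.

**Corollary 1.** *There is a finite width $n^*=n^*(L,\beta,\lambda,\zeta)$ such that*
$$V(n)=V(n^*)\quad\text{for all }n\ge n^*,$$
*in every input dimension and for every distribution.*

We let $n^*$ denote the least such width. For $\zeta=0$ and $\lambda\le1$, inserting $\|W^{(l)}\|_F^2\le2/\lambda$ in Theorem 1 gives $n^*\le(1+\beta^2)(2/\lambda)^{2L-1}$.

### 3.3 Smoothing activation functions

Minimizers obey a larger gap than other stationary points. This allows us to find the order of $n^*$ for one hidden layer. The proof is in Appendix C.

**Theorem 3.** *Let $L=2$, $\zeta=0$ and $0<\lambda\le1/64$. For all $\beta\ge\beta_0(\lambda)$,*
$$c_0\,\frac{\beta^2}{\lambda\ln^2\beta}\ \le\ n^*\ \le\ 6\,\frac{\beta^2}{\lambda\ln^2\beta},$$
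*where $c_0>0$ is an absolute constant. The lower bound already holds for one-dimensional inputs. At every global minimizer, of any width, all curved neurons except at most one satisfy $\beta|w|>\frac12\ln\beta$.*

The lower bound comes from the interchangeability of $\beta$. Its target function is a pair of Softplus neurons with a smaller parameter $k$, of order $\ln\beta$. By rescaling, two neurons with parameter $\beta$ represent it exactly, but their weights are unbalanced and thus expensive. Weight decay prefers of order $\beta^2/(\lambda k^2)$ balanced copies. The main work is to show that no smaller collection of sharper neurons does equally well.

**Note on other non-linearities.** Saturation is not a consequence of smoothness or of convexity alone. Appendix D proves the following.

**Proposition 1.** *Let $L=2$, $\zeta=0$ and $0<\lambda\le1/64$. If Softplus is replaced by ReLU, tanh, GELU or SiLU, there is a one-dimensional distribution for which $V(n)>\inf_mV(m)$ for every $n$.*

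A small ReLU neuron is as nonlinear as a large one. For the other three activations, the slope is largest at a finite point, where arbitrarily small neurons can settle.

## 4 Consequences for training and explanations

Our notion of stationarity also describes training runs in which biases diverge. The following is proved in Appendix B.2.

**Corollary 2.** *Run gradient flow on (1) in the original weights and biases, from any initialization. The trajectory is relatively compact in the coordinates $(W,p,c)$. Along a set of times of density one, all its limit points are stationary. Theorem 2, and for $\zeta=0$ Theorem 1, apply to them.*

Now take a stationary point as in Theorem 2, and let $P$ be the orthogonal projection onto the row space of $W^{(1)}$. Its rank is at most $n_0$. Since $g(x)=g(Px)$,
$$h(x)=P\,h(Px)\qquad\text{for all }x\in\mathbb R^N.$$
Perturbations in a subspace of codimension at most $n_0$ thus leave the explanation exactly unchanged. If a target map $t$ is drawn uniformly from the unit sphere, then
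$$\mathbb E_t\sup_{x:\,h(x)\ne0}\frac{(h(x)\cdot t)^2}{|h(x)|^2}\ \le\ \mathbb E_t|Pt|^2\ \le\ \frac{n_0}{N}.$$
For $N\gg n_0$, no perturbation of any size aligns the explanation with a typical target. Unlike a bound on $\|H\|_F$, this statement is unaffected by normalizing the explanation, as is done in the experiments of [3].

## 5 Conclusion

Without weight decay, the Softplus parameter can be scaled away. With weight decay, it sets a minimal size for nonlinear neurons and hence a maximal useful width. For one hidden layer and large $\beta$, we determined this width up to absolute constants.

The bounds are worst-case and too large to constrain networks of the size trained in [3]. We have not treated convolutions or pooling, and we do not claim that the dependence on depth or on $\zeta$ is sharp.

Exact saturation also requires undecayed biases. To see this, decay all parameters of a shallow network and take the single input $x=0$ with unbalanced labels. A minimizer then has nonzero mean residual, so one more neuron with output $\sigma(0)>0$ always lowers the objective. Whether the number of *distinct* neurons obeys a data-independent bound in that setting is not settled here.

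# Appendix

## A Proof of Theorem 1

### A.1 Curved neurons

Fix a hidden layer $l$ and write $z=z^{(l-1)}$, $G=G_l$, $Z=Z_l$. Let $\delta(x)$ be the gradient of $g$ with respect to $W^{(l+1)}z^{(l)}$. If $\epsilon F(x)$ is added to $W^{(l+1)}z^{(l)}$, the first two terms of (1) change by $\epsilon\,T(F)+O(\epsilon^2)$, where
$$T(F)=\mathbb E\big[\ell'(g,y)\,\delta\cdot F\big]+2\zeta\,\mathbb E\big\langle H,\nabla^2(\delta\cdot F)\big\rangle. \tag{3}$$

Take a neuron $(a,w,p)$ and put $s=w\cdot z$. Stationarity under rescaling of $a$ and of $w$ gives
$$\lambda|a|^2=-T\big(a\,\sigma_p(s)\big),\qquad\lambda|w|^2=-T\big(a\,s\,\sigma_p'(s)\big). \tag{4}$$
If any of $a,w,p$ is zero, both right-hand sides vanish and the neuron is dead. A curved neuron also satisfies $T(a\,p\,\partial_p\sigma_p(s))=0$. Adding this to (4) yields
$$\lambda|a|^2=T\big(a\rho_1(s)\big),\qquad\lambda|w|^2=T\big(a\rho_2(s)\big), \tag{5}$$
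where $\rho_1=p\,\partial_p\sigma_p-\sigma_p$ and $\rho_2=p\,\partial_p\sigma_p-s\sigma_p'$.

The terms linear in $s$ have now cancelled, uniformly in $p$. Indeed, put $u=\beta s$ and $v(u)=\ln(1-p+pe^u)$. Then $|v|\le|u|$, $0\le v''\le1/4$ and $p\,\partial_pv=1-e^{-v}$. Therefore
$$\beta\rho_1=1-e^{-v}-v,\qquad\beta\rho_2=\beta\rho_1-\int_0^u t\,v''(t)\,dt.$$
For $|u|\le1$, the first expression is at most $(e-2)u^2$ in absolute value, and the integral lies in $[0,u^2/8]$. Hence
$$|\rho_j(s)|\le\beta s^2\qquad\text{for }\beta|s|\le1,\ j=1,2. \tag{6}$$

Now let $\zeta=0$. On the unit ball, $|z|\le Z$ and $|\delta|\le G$, so $|T(F)|\le G\sup|F|$. For a live neuron, (4) gives
$$\lambda|a|\le GZ|w|,\qquad\lambda|w|\le GZ|a|,\qquad\text{and hence}\quad\lambda\le GZ. \tag{7}$$
Let $\Delta=\lambda/(\beta GZ^2)$ and consider a curved neuron.

- If $\beta Z|w|\le1$, then (5) and (6) bound both $\lambda|w|^2$ and $\lambda|a|^2$ by $\beta GZ^2|a||w|^2$. The first bound gives $|a|\ge\Delta$. The second gives $|w|^2\ge\Delta|a|\ge\Delta^2$.
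- If $\beta Z|w|>1$, then (7) gives $|w|>1/(\beta Z)\ge\Delta$ and $|a|\ge\lambda|w|/(GZ)>\Delta$.

This proves (2). Summing $|a|^2$ over the layer bounds the number of curved neurons.

For $L=2$ we have $G=Z=1$. Stationarity in $W^{(2)}$ and $c$, followed by convexity of $\ell$, gives
$$\lambda\|W^{(2)}\|_F^2=-\mathbb E[\ell'(g,y)\,g]\le\mathbb E[\ell(0,y)-\ell(g,y)]\le\ln2.$$
So there are at most $\beta^2/\lambda^3$ curved neurons.

### A.2 Linear neurons

Let the columns of $A$ and the rows of $U$ be the outgoing and incoming weights of the linear neurons of layer $l$. Together they contribute $AUz$. Define a matrix $\Gamma$ by $\langle\Gamma,B\rangle=-T(Bz)$ for all matrices $B$. Stationarity means
$$\lambda A=\Gamma U^T,\qquad\lambda U=A^T\Gamma.$$
Thus $\Gamma\Gamma^TA=\lambda^2A$, and $r=\operatorname{rank}A$ is at most the multiplicity of $\lambda$ as a singular value of $\Gamma$. In terms of the nuclear and Frobenius norms,
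$$r\le\|\Gamma\|_*/\lambda\qquad\text{and}\qquad r\le\|\Gamma\|_F^2/\lambda^2. \tag{8}$$
For $\zeta=0$ we have $\Gamma=-\mathbb E[\ell'\delta z^T]$, so $r\le GZ/\lambda$. For $L=2$, the matrix $A$ has one row and $r\le1$.

Choose an orthogonal $Q$ such that $AQ$ has only $r$ nonzero columns. The rows of $Q^TU=(AQ)^T\Gamma/\lambda$ vanish at the same indices as the columns of $AQ$. Replacing $(A,U)$ by $(AQ,Q^TU)$ therefore leaves $r$ live linear neurons. This replacement preserves $g$, $\mathcal L$, stationarity and the weight norms of all other neurons, so it can be made in each layer in turn. ∎

### A.3 Example

Let $x=\pm1$ with probability $1/4$ each and $x=0$ otherwise. Put $u=64\lambda\le1$ and $w=u/\beta$, and define $\varrho,a>0$ by
$$\lambda a=\frac{2\varrho}{\beta}\ln\cosh\frac u2,\qquad\lambda w=a\varrho\tanh\frac u2. \tag{9}$$
Since $2\ln\cosh(u/2)\tanh(u/2)\ge u^3/10$, we get $\varrho^2\le10\lambda^2/u^2$. Thus $\varrho\le1/16$ and $a\le w$.

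Take $c=0$ and $n/2$ copies of each of the neurons $(a,\pm w,1/2)$. Then $g(0)=0$, and $0\le g(\pm1)\le nu^3/(8\beta^2)\le1$ for $n\le2^{-15}\beta^2/\lambda^3$. We may therefore set $\mathbb P(y=1\mid x)=\psi(g(x))+4\varrho$ at $x=\pm1$ and $\psi(g(0))-4\varrho$ at $x=0$. This gives
$$-T(F)=\varrho\,[F(1)+F(-1)-2F(0)].$$
The derivative in $c$ vanishes. The derivatives in $p$ vanish because $\partial_p\sigma_p$ is odd at $p=1/2$. The remaining stationarity conditions are (9).

## B Proofs of Theorem 2 and Corollary 2

### B.1 The Hessian penalty

Equations (3)–(6) and (8) hold for every $\zeta$. It remains to bound $T$ independently of widths and dimension. Constants $K,K_1,\dots$ depend only on $L,\beta,\lambda,\zeta,E$.

For a vector-valued function $F$, put
$$[F]=\sup_{|x|\le1}\Big(|F|+\|DF\|+\tfrac12\|D^2F\|\Big),$$
where $\|\cdot\|$ is the Euclidean norm of all entries. The product and chain rules give three dimension-free facts.

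- The norm $[\cdot]$ is submultiplicative for inner products and for coordinatewise products.
- For a matrix $B$, we have $[BF]\le\|B\|_F[F]$ and $[Bx]\le2\|B\|_F$.
- If $\varphi$ acts coordinatewise, with $\varphi_i(0)=0$ and $|\varphi_i'|,|\varphi_i''|\le\kappa$, then $[\varphi(F)]\le\kappa([F]+[F]^2)$.

The last fact applies to $\sigma_p$ and to $\sigma_p'-p$ with $\kappa=\max(1,\beta^2)$. Multiplying coordinates by constants $p_i\in[0,1]$ does not increase $[F]$. Also, every weight matrix has $\|W^{(j)}\|_F^2\le2E/\lambda$. Induction along the forward and backward passes therefore gives
$$[Bz]\le K\|B\|_F,\qquad[\delta]\le K.$$
Since $\zeta\,\mathbb E\|H\|_F^2\le E$, Cauchy–Schwarz in (3) gives $|T(F)|\le(1+4\sqrt{\zeta E})K\,[F]$.

By (6), $\rho_j(0)=\rho_j'(0)=0$. By compactness, $|\rho_j''|\le K_1$ for $p\in[0,1]$ and $\beta|s|\le1$. If a curved neuron has $\beta K|w|\le1$, the chain rule thus gives
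$$[\rho_j(w\cdot z)]\le\tfrac12K_1[w\cdot z]^2\le\tfrac12K_1K^2|w|^2.$$
Then (5) bounds both $\lambda|a|^2$ and $\lambda|w|^2$ by $K_2|a||w|^2$, and $|w|\ge\lambda/K_2$ follows as in A.1.

We may take $\Delta=\min(1/(\beta K),\lambda/K_2)$, and there are at most $2E/(\lambda\Delta^2)$ curved neurons. Finally, $|T(Bz)|\le K_3\|B\|_F$ means $\|\Gamma\|_F\le K_3$. By (8), at most $K_3^2/\lambda^2$ linear neurons remain in each layer. ∎

### B.2 Gradient flow

Along the flow, $\mathcal L$ decreases, so $(W,p,c)$ stays in a compact set. Also $\int_0^\infty|\nabla\mathcal L|^2dt<\infty$. By Cauchy–Schwarz, the flow exists for all time and the biases are $O(1+\sqrt t)$. So are the pre-activations $\tau$ at $x=0$.

The biases are recovered from $b^{(1)}=\tau^{(1)}$ and $b^{(l)}=\tau^{(l)}-W^{(l)}\sigma(\tau^{(l-1)})$, with $\tau^{(L)}=c$. This change of coordinates has a Jacobian of norm $O(1+\sqrt t)$. The norm $R(t)$ of the gradient in the coordinates $(W,\tau,c)$ therefore satisfies $R^2=O((1+t)|\nabla\mathcal L|^2)$.

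Dominated convergence gives $t^{-1}\int_0^tR^2\to0$. A nonnegative function whose averages tend to zero tends to zero along a set of density one (the Koopman–von Neumann lemma). Since $\partial_\tau=\beta p(1-p)\partial_p$, every limit point along this set is stationary. ∎

## C Proof of Theorem 3

### C.1 Upper bound

We show that two small neurons can be merged at a profit.

For $0<\alpha<1$, let $Y_\alpha$ have density
$$\frac{\sin\pi\alpha}{2\pi\alpha\,(\cosh t+\cos\pi\alpha)}. \tag{10}$$
Its characteristic function is $\sinh(\pi\alpha\xi)/(\alpha\sinh\pi\xi)$ [19]. A standard logistic variable $X$ has characteristic function $\pi\xi/\sinh\pi\xi$ and distribution function $\psi$. If $X$ is independent of $Y_\alpha$, then $\alpha X-Y_\alpha$ is again standard logistic, so
$$\psi(t)=\mathbb E\,\psi\big((t+Y_\alpha)/\alpha\big). \tag{11}$$
As $\sin\pi\alpha\ge\pi\alpha(1-\alpha)$, the density (10) is at least $(1-\alpha)\psi'(t)$.

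Put $K=\frac12\ln\beta$. Suppose that a minimizer, of value $\mathcal L^*$, has two curved neurons $(a_i,w_i,p_i)$, $i=1,2$, with $\beta|w_i|\le K$. Write $p_i=\psi(t_i)$ and
$$\epsilon_i=1-p_i,\quad\epsilon=\epsilon_1+\epsilon_2,\qquad q_i=a_i^2+|w_i|^2,\quad q=q_1+q_2,\quad\alpha_i=\sqrt{q_i/q}.$$
By (2) and (7),
$$2\lambda^2/\beta^2\le q_i\le2K^2/(\lambda\beta)^2. \tag{12}$$
On the unit ball, the slopes $\sigma_{p_i}'(w_i\cdot x)=\psi(t_i+\beta w_i\cdot x)$ satisfy
$$1-\sigma_{p_i}'(w_i\cdot x)\le\epsilon_ie^K. \tag{13}$$

**The merged neuron.** Choose $I=i$ with probability $\alpha_i^2$, and then draw $Y$ from the law of $Y_{\alpha_I}$. Replace both neurons by the single neuron
$$\Big(a_I/\alpha_I,\ \ w_I/\alpha_I,\ \ \psi\big((t_I+Y)/\alpha_I\big)\Big),$$
and call its output $F(x)$. The weight decay term is unchanged. By (11), $\mathbb EF$ has the same gradient as the sum of the two old outputs. Both vanish at zero, so they are equal.

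**Its variance.** The map $\phi(v)=v/(1+|v|^2)$ is 1-Lipschitz and bounded by $1/2$. Put
$$v_i=a_iw_i/\alpha_i^2=q\,\phi(w_i/a_i),\qquad m=-\mathbb E[\ell'x],\qquad\bar v=q\,\phi(m/\lambda).$$
Stationarity in $w_i$ and (13) give $|w_i/a_i-m/\lambda|\le\epsilon e^K/\lambda$. Since also $|v_i-\bar v|\le q$, we get $|v_i-\bar v|^2\le q^2\epsilon e^K/\lambda$.

For $|x|\le1$, write $F(x)=(1-\eta)\,v_I\cdot x$, where $1-\eta\in[0,1]$ is the average slope of the merged activation along the segment from $0$ to $x$. By (11) and (13), $\mathbb E\eta^2\le\mathbb E\eta\le\epsilon e^K$. Therefore
$$\operatorname{Var}F(x)\le\mathbb E\big(F(x)-\bar v\cdot x\big)^2\le3q^2\epsilon e^K/\lambda.$$
Since $\ell''\le1/4$, the objective $\mathcal L'$ after merging satisfies
$$\mathbb E[\mathcal L'-\mathcal L^*]\le\frac{3q^2\epsilon e^K}{8\lambda}. \tag{14}$$

**The chance to delete it.** Consider the event $t_I+Y\le-K-\ln(4/\lambda)$. By the lower bound on the density (10), its probability is at least
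$$\sum_i\alpha_i^2(1-\alpha_i)\,\epsilon_i\,\frac{\lambda e^{-K}}4\ \ge\ \frac{q_1q_2}{q^2}\cdot\frac{\lambda\epsilon e^{-K}}8.$$
On this event, the merged activation has slope at most $\lambda/4$ on the unit ball, so $|F|\le\lambda q/8$. Deleting the neuron then raises the loss by at most $\lambda q/8$ and saves $\lambda q/2$ in weight decay. By minimality, $\mathcal L'-\mathcal L^*\ge3\lambda q/8$ on the event, and $\mathcal L'\ge\mathcal L^*$ always.

Comparison with (14) gives $q_1q_2\le8q^3e^{2K}/\lambda^3$. By (12), this implies $\lambda^{13}\beta\le2\ln^6\beta$, which is false for large $\beta$.

Thus at most one curved neuron has $\beta|w|\le K$. Since $\sum|w_i|^2\le2\ln2/\lambda$, at most $8\ln2\cdot\beta^2/(\lambda\ln^2\beta)$ others exist. One linear neuron suffices by Theorem 1. As $8\ln2<6$, the upper bound follows for large $\beta$. ∎

### C.2 Lower bound

**The distribution.** Let $d=32\lambda\le1/2$. With probability $1/2$ draw $x$ uniformly from $[-1,1]$, and otherwise uniformly from the four points $\pm1,\pm(1-d)$. Let $r(\pm1)=1/4$, $r(\pm(1-d))=-1/4$, and $r=0$ elsewhere. Given a continuous target $f$ with values in $[-1/2,0]$ at the four points, set
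$$\mathbb P(y=1\mid x)=\psi(f(x))+r(x).$$
For Lipschitz $F$,
$$\mathbb E[rF]=\frac\lambda d\int_{1-d}^1\big(F'(x)-F'(-x)\big)\,dx.$$
For a neuron $F_i(x)=a_i\sigma_{p_i}(w_ix)$, this equals $\lambda a_i|w_i|\kappa_i$. Here $\kappa_i\in[0,1]$ is the average of $|\sigma_{p_i}'(w_ix)-\sigma_{p_i}'(-w_ix)|$ over $x\in[1-d,1]$.

Let $D(g,f)=\ln(1+e^g)-\ln(1+e^f)-\psi(f)(g-f)$. Every network then satisfies
$$\mathcal L=\mathcal L_f+\mathbb E\,D(g,f)+\lambda\sum_i\Big[\tfrac12\big(|a_i|-|w_i|\big)^2+|a_iw_i|\big(1-\kappa_i\operatorname{sgn}a_i\big)\Big], \tag{15}$$
where $\mathcal L_f=\mathbb E\,\ell(f,y)+\mathbb E[rf]$ does not depend on the network. All other terms are nonnegative.

From now on $\lambda$ is fixed, $\beta$ is large, and implied constants may depend on $\lambda$. Let $n$ be the largest even integer not exceeding $\beta^2/(10^{10}d\ln^2\beta)$. Put
$$s=(dn)^{-1/2},\qquad k=\beta s\ge10^5\ln\beta.$$
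As the target, take $n/2$ copies of each of the neurons $(s,\pm s,1/2)$, with an offset:
$$f(x)=\frac1{dk}\Big(\ln\cosh\frac{kx}2-\ln\cosh\frac k2\Big),\qquad d\,f'(x)=\psi(kx)-\tfrac12.$$
It has the required values at the four points. Its neurons have $\kappa_i\ge1-2e^{-k/2}$, so (15) gives $V(n)\le\mathcal L_f+O(e^{-k/2})$.

We show that $V(n-1)>V(n)$, which gives $n^*\ge n$ and proves the lower bound. Suppose not, and let $g$ be a minimizer of width $n-1$. Its weight matrices have norm $O(1)$, and the nonnegative terms of (15) sum to $O(e^{-k/2})$. Write $M=\beta^4$ and $b=\ln M$, so that $e^{-k/2}\le M^{-12500}$.

**Step 1: the slopes of $g$ and $f$ nearly agree.** Put $u=g-f$. Since $f=O(1)$, we have $\int_{-1}^1\min(1,u^2)=O(e^{-k/2})$. Moreover $u'=O(1)$ and $u''=O(\beta)$.

If $|u'|=\eta$ at some point, then $|u'|\ge\eta/2$ on an interval of length $\Omega(\eta/\beta)$. On half of that interval, $|u|=\Omega(\eta^2/\beta)$. Hence $\eta^5=O(\beta^3e^{-k/2})$, and $u'=O(M^{-2400})$ on $[-1,1]$.

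Linear neurons only add a constant to $g'$, so all sums below run over curved neurons. By Theorem 1,
$$\mu_i:=d\,|a_iw_i|\ge d\lambda^2/\beta^2\ge4/M.$$
Equation (15) then forces $a_i>0$. Put $\gamma_i=|w_i|/s$. For either sign of $w_i$, there is a real center $t_i$ such that
$$d\,\big(F_i'(+\infty)-F_i'(t/k)\big)=\mu_i\frac{z_i(t)}{1+z_i(t)},\qquad z_i(t)=e^{-\gamma_i(t-t_i)}.$$

Let $S(t)$ be the sum of these terms. Both $S(k)$ and $\sum\mu_i-S(-k)$ lie between $0$ and $\sum\mu_i(1-\kappa_i)=O(e^{-k/2})$. Also $S(t)-S(k)=d\,(g'(1)-g'(t/k))$. Comparing with $f'$ gives
$$|S(t)-\psi(-t)|\le M^{-2000}\quad(|t|\le k),\qquad\Big|\sum\mu_i-1\Big|\le M^{-2000}. \tag{16}$$

**Step 2: the centers are bounded.** Put $t^*=1000b$. For $b\le t\le t^*+2$, we have $S(t)\le2e^{-t}$. Since $\mu_i\ge4/M$, this gives
$$z_i(t)\le Me^{-t}. \tag{17}$$
In particular, $z_i(b)\le1$. Likewise, $\sum\mu_i/(1+z_i(-b))=\sum\mu_i-S(-b)\le2/M$ gives $z_i(-b)\ge1$. Thus $|t_i|\le b$.

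**Step 3: each rate $\gamma_i$ is close to $1$ or exceeds $7/4$.** By (16) and (17),
$$\sum_i\mu_iz_i(t)e^t=1+O(M^{-999})\qquad\text{for }t=t^*,\ t^*+1,\ t^*+2. \tag{18}$$
The second difference of these three equations is
$$\sum_i\mu_iz_i(t^*)e^{t^*}\big(1-e^{1-\gamma_i}\big)^2=O(M^{-999}).$$

Let $J=\{i:\gamma_i\le7/4\}$. For $i\in J$, Step 2 gives $\mu_iz_i(t^*)e^{t^*}\ge M^{-753}$. Therefore
$$\gamma_i=1+O(M^{-123}),\qquad z_i(t)=e^{t_i-t}\big(1+O(M^{-122})\big)\quad(0\le t\le t^*). \tag{19}$$
For $i\notin J$ and $t\ge b$, we have $z_i(t)\le e^{-7(t-b)/4}$.

Define $m_j=\sum_{i\in J}\mu_ie^{jt_i}$. The neurons outside $J$ contribute $O(M^{-748})$ to (18) at $t^*$. Hence $m_1=1+O(M^{-122})$.

**Step 4: the neurons in $J$ carry almost all the mass.** Take $t\in\{20b,20b+1,20b+2\}$. At these points:

- for $i\in J$, we have $z_i/(1+z_i)=z_i-z_i^2+z_i^3+O(M^{-76})$;
- for $i\notin J$, we have $z_i/(1+z_i)=z_i+O(M^{-66})$;
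- $\psi(-t)=e^{-t}-e^{-2t}+e^{-3t}+O(M^{-80})$.

Insert these expansions in (16), use (19) and the value of $m_1$, and multiply by $e^{2t}=O(M^{40})$. The result is
$$\sum_{i\notin J}\mu_iz_i(t)e^{2t}=(m_2-1)+(1-m_3)e^{-t}+O(M^{-26}).$$
The left side is a positive combination of exponentials, so its second difference is nonnegative. Thus
$$(1-m_3)\,M^{-20}(1-e^{-1})^2\ge-O(M^{-26}),$$
and $m_3\le1+O(M^{-6})$. Hölder's inequality $m_1^3\le m_0^2m_3$ now gives $m_0\ge1-O(M^{-6})$.

**Step 5: counting.** For $i\in J$, (19) gives $|w_i|=s(1+O(M^{-123}))$, and (15) gives $|a_i|-|w_i|=O(e^{-k/4})$. Since $ds^2=1/n$, it follows that $\mu_i=(1+O(M^{-6}))/n$. As $n\le M$,
$$|J|\ge n\big(1-O(M^{-6})\big)>n-1.$$
This contradicts the width of $g$. ∎

The inequality $V(n-1)>V(n)$ also holds, almost surely, for all sufficiently large finite samples from this distribution. Indeed, the empirical objective converges uniformly on compact parameter sets, and its minimizers eventually stay in one such set.

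## D Other activation functions

### D.1 ReLU networks

Use the distribution of C.2 with the target determined by $f(\pm1)=0$ and $d\,f'(x)=\max(-\frac12,\min(x,\frac12))$. Identity (15) also holds for ReLU neurons with biases, since they are convex with slopes in $[0,1]$.

Networks with $a_i=|w_i|$ and kinks in $(-\frac12,\frac12)$ make the sum in (15) vanish, and they approximate $f$ uniformly. Hence $\inf_mV(m)=\mathcal L_f$.

A network of width $n$ is affine on a subinterval of $[-\frac12,\frac12]$ of length $1/(n+1)$, where $f''=1/d$. So $\mathbb E\,D(g,f)$ is bounded below by a positive constant depending only on $n$ and $\lambda$. Thus $V(n)>\mathcal L_f$.

### D.2 Tanh, GELU and SiLU

For each of these activations, $|\sigma'|$ attains its maximum $\Sigma\ge1$, is not constant on any interval, and stays bounded away from $\Sigma$ near $\pm\infty$. The continuous function
$$\omega(w)=\tfrac12\sup_b|\sigma(b+w)-\sigma(b-w)|$$
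therefore satisfies $\omega(w)<\Sigma|w|$ for $w\ne0$, and $\omega(w)/|w|\to\Sigma$ as $w\to0$.

Take the two data points $(x,y)=(1,1)$ and $(-1,0)$ with equal probability. Optimizing over the biases and the signs of the $a_i$ gives
$$V(n)=\min_{a,w}\Big\{\ln\Big(1+e^{-\sum_i|a_i|\omega(w_i)}\Big)+\frac\lambda2\sum_i(a_i^2+w_i^2)\Big\},$$
and this minimum is attained.

Let $V_\infty=\min_{t\ge0}\{\ln(1+e^{-\Sigma t})+\lambda t\}$. Its minimizer $t_0$ is positive because $\lambda<\Sigma/2$, so the zero network has value above $V_\infty$. Every nonzero $(a,w)$ has $\sum|a_i|\omega(w_i)<\frac\Sigma2\sum(a_i^2+w_i^2)$, so its value is above $V_\infty$ as well. Hence $V(n)>V_\infty$. Taking $a_i=w_i=\sqrt{t_0/n}$ shows that $V(n)\to V_\infty$. ∎
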